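\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{Generalized Linear Models with 1-Bit Measurements and Arbitrary Thresholds:\\ Sharp Growth Conditions for the Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast information must accumulate for the maximum likelihood estimator (MLE) to be consistent and asymptotically normal when an exponential-family generalized linear model is observed through 1-bit comparisons with arbitrary thresholds. On a compact parameter set, and with no condition on the Fisher information, the cumulative squared Hellinger error of the global MLE is almost surely $O(\log\log n)$. Separation of larger order therefore gives strong consistency. For asymptotic normality, Shah, Cardone, Rush and Dytso required the smallest eigenvalue of the Fisher information to grow linearly. We show that growth faster than $\sqrt n$ suffices in every family, subject to an identifiability condition for the global maximizer. In one-parameter natural families, with any number of regression coefficients, growth faster than $\log^2 n$ suffices by itself. This rate drops to $\log n$ for Gaussian data and to $(\log n/\log\log n)^2$ for Poisson data. Counterexamples show that each of these rates is optimal.
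\end{abstract}

\noindent\textbf{Index Terms:} 1-bit measurements, exponential family, generalized linear model, maximum likelihood, Fisher information, Hellinger distance.

\section{Introduction}

A comparator in a sensor, a radar receiver or a photon counter reports only whether its input exceeds a threshold. The value of that report varies enormously. A threshold far in the tail gives an almost constant output, and a repeated threshold may reveal only one combination of the unknown parameters. After $n$ measurements, the information about some directions of the parameter can thus be much smaller than $n$.

Shah, Cardone, Rush and Dytso~\cite{shah} studied the maximum likelihood estimator (MLE) when the inputs follow a generalized linear model (GLM). Their main theorem asserts weak consistency and asymptotic normality under three conditions: (i) the sufficient statistics have bounded third moments; (ii) the design matrices are bounded; and (iii) the Fisher information matrix (FIM), divided by $n$, has a positive definite limit. Condition (iii) excludes the slow accumulation just described. This paper finds the optimal growth rates that can replace it, without restricting the thresholds or assuming a concave log-likelihood.

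\subsection{Relevant literature}

The proof in~\cite{shah} verifies the conditions of Bradley and Gart~\cite{bradley}, which concern a root of the likelihood equation. For GLMs with one fixed link, sublinear information growth was treated by Fahrmeir and Kaufmann~\cite{fahrmeir}. Chen, Hu and Ying~\cite{chen} gave strong consistency of quasi-likelihood estimators when the smallest eigenvalue of a bounded fixed design diverges.

In system identification with additive noise, recursive estimators are strongly consistent when that eigenvalue grows faster than $\log n$~\cite{zzg}, and asymptotically normal when it grows faster than $\log^2n$~\cite{zg}. An efficient projection-free recursion under persistent excitation appears in~\cite{li}. These three works allow random regressors, which we do not. They assume bounded thresholds, however, so that the FIM is comparable to the Gram matrix of the design. That comparison fails in the model of~\cite{shah}.

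For a global MLE, the usual entropy method~\cite{vdg} with a Euclidean cover of a $k$-dimensional parameter set bounds the cumulative squared Hellinger error by $O(k\log n)$. Iterated-logarithm results are known for finite design spaces~\cite{pronzato}, and for i.i.d.\ models satisfying a local bracketing condition~\cite{gassiat}. Neither covers arbitrary threshold sequences. Worst-case likelihood ratios in logistic regression are studied in~\cite{chardon}.

Several of our tools are borrowed. Entropy bounds for polynomial images are developed in~\cite{yomdin,kileel}; the version we need combines Dudley's random separation argument~\cite{dudley} with Warren's theorem~\cite{warren}. Grouping times by a determinant is taken from~\cite{abbasi}, and Lemma~\ref{lem:odds} is a self-concordance property in the spirit of~\cite{bach}.

\subsection{Our Contributions and Paper Outline}
\begin{enumerate}
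\item Section~\ref{sec:model} states the model and the standing assumption.
\item Section~\ref{sec:main} contains the results. Theorem~\ref{thm:loglog} is a finite-sample, time-uniform likelihood bound of order $k\log\log n$ that needs no information condition. Theorems~\ref{thm:scalar} and~\ref{thm:general} replace condition (iii) for scalar and general families, respectively. Proposition~\ref{prop:sharp} shows that the growth rates in all three theorems are optimal.
\item Section~\ref{sec:examples} gives the resulting conditions for Gaussian and Poisson data. The proofs are in the appendices.
\end{enumerate}

\noindent\textbf{Notation.} We write $[1:n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|h\|_J^2=h^TJh$. Positive constants $c,C$ may change from line to line and never depend on $n$, $i$ or the thresholds. The relation $a\asymp b$ means $cb\le a\le Cb$.

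\section{Problem Formulation}\label{sec:model}

Consider an exponential family on $\R$,
\[
P_\eta(dx)=\exp\big(\langle\eta,T_x\rangle-\phi(\eta)\big)\,\nu(dx),\qquad \eta\in\R^d .
\]
The variables $X_i\sim P_{V_i\theta_0}$ are independent, the $d\times k$ matrices $V_i$ are known, and $\theta_0\in\Theta\subset\R^k$ is unknown. We observe $B_i=1$ if $X_i\le\tau_i$ and $B_i=-1$ otherwise. The $\tau_i$ are arbitrary deterministic numbers for which both outcomes are possible. Let $q_i(b;\theta)$ be the probability of $B_i=b$ under $\theta$, and put
\[
\Lambda_n(\theta)=\sum_{i=1}^n\log\frac{q_i(B_i;\theta)}{q_i(B_i;\theta_0)} .
\]
The MLE $\hat\theta_n$ is any global maximizer of $\Lambda_n$ over $\Theta$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The set $\Theta$ is compact and convex, $\theta_0$ is an interior point, and $\sup_i\|V_i\|<\infty$. All the vectors $V_i\theta$, $\theta\in\Theta$, lie in a compact convex subset $K$ of the interior of $\{\phi<\infty\}$.
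\end{assumption}

If $\{\phi<\infty\}$ is open, as in all the examples of~\cite{shah}, conditions (i) and (ii) imply Assumption~\ref{ass} for a small ball around $\theta_0$. Otherwise a subsequence of $V_i\theta_0$ would converge to a point where $\phi=\infty$. Along it, Fatou's lemma would give $\phi(V_i\theta_0)\to\infty$, hence $\Pr(\|T_{X_i}\|\le M)\to0$ for every $M$, contradicting (i).

\section{Main Result}\label{sec:main}

\subsection{Fisher Information and Hellinger Separation}

By~\cite[Proposition~1]{shah}, the FIM at $\theta_0$ is
\[
J_n=\sum_{i=1}^nV_i^T\,\mathsf{Cov}\big(\E[T_{X_i}\mid B_i]\big)V_i .
\]
We denote its smallest eigenvalue by $\lambda_n$. To compare distant parameters, we use
\[
H_I(\theta,\theta')=\sum_{i\in I}\sum_{b=\pm1}\Big(\sqrt{q_i(b;\theta)}-\sqrt{q_i(b;\theta')}\Big)^2,\qquad H_n(\theta)=H_{[1:n]}(\theta,\theta_0).
\]
If $H_n(\theta)$ stays bounded for some $\theta\ne\theta_0$, the two laws of the bit sequence are equivalent by Kakutani's theorem~\cite{kakutani}. No estimator is then consistent at both points.

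\begin{remark}\label{rem:id}
In general families the FIM cannot control the global MLE. Let $\nu$ be Lebesgue measure on $[0,3]$, let $T$ equal $0,1,-1$ on the three unit intervals, and take $V_i=\tau_i=1$. Then $q_i(1;\theta)=1/(1+2\cosh\theta)$. Conditions (i)--(iii) hold at $\theta_0=1$, yet the likelihood is even. Thus \cite[Theorem~1]{shah} must be read locally, or with an added identifiability condition.
\end{remark}

\subsection{Consistency and Asymptotic Normality of the MLE}

The first theorem applies to every family, design and threshold sequence allowed by Assumption~\ref{ass}. It is proved in Appendix~\ref{app:loglog}.

\begin{theorem}\label{thm:loglog}
There is a constant $C$, depending only on the family, $K$, $\Theta$ and $\sup_i\|V_i\|$, such that for every $x\ge0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:main}
\Lambda_n(\theta)\le-\tfrac15H_n(\theta)+11k\log\log n+3x+C\qquad\text{for all }n\ge3,\ \theta\in\Theta .
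\end{equation}
Consequently, $\limsup_n H_n(\hat\theta_n)/\log\log n\le55k$ almost surely. In particular, $\hat\theta_n\to\theta_0$ almost surely if
\begin{equation}\label{eq:sep}
\inf_{\|\theta-\theta_0\|\ge\epsilon}\frac{H_n(\theta)}{\log\log n}\to\infty\qquad\text{for every }\epsilon>0 .
\end{equation}
\end{theorem}

The iterated logarithm comes from analyticity. On cubes of side about $1/\log n$, the square roots of the non-negligible bit probabilities are close to polynomials of degree $O(\log n)$. Their local covering numbers are then only powers of $\log n$, however degenerate the FIM is.

Next consider a \emph{scalar family}, meaning that $d=1$ and $T_x=x$; the dimension $k$ remains arbitrary. Call $\omega:[1,\infty)\to[1,\infty)$ a \emph{tail scale} if $\omega$ is nondecreasing, $\omega(u)/u$ is nonincreasing, $\liminf_{u\to\infty}\log\omega(u)/\log u>0$, and
\begin{equation}\label{eq:tail}
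P_\eta\big(|X|\ge C\omega(u)\big)\le e^{-u}\qquad\text{for all }\eta\in K,\ u\ge1 .
\end{equation}
By Chernoff's bound, $\omega(u)=u$ is always a tail scale. Put $\omega_n=\omega(1+\log n)$.

\begin{theorem}\label{thm:scalar}
In a scalar family with tail scale $\omega$, suppose that $\lambda_n/\omega_n^2\to\infty$. Then:
\begin{enumerate}
\item $\hat\theta_n\to\theta_0$ almost surely, and
\item $J_n^{1/2}(\hat\theta_n-\theta_0)\to\mathcal N(0,I_k)$ in distribution.
\end{enumerate}
In particular, $\lambda_n/\log^2n\to\infty$ suffices in every scalar family.
\end{theorem}

The proof is in Appendix~\ref{app:scalar}. No identifiability condition is needed here, because the growth of $\lambda_n$ implies~\eqref{eq:sep}. For general families we have the following result, proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
In any family, suppose that $\lambda_n/\sqrt n\to\infty$.
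\begin{enumerate}
\item Any maximizer $\tilde\theta_n$ of $\Lambda_n$ over $\{\theta\in\Theta:\|\theta-\theta_0\|\le n^{-1/4}\}$ solves the likelihood equation with probability tending to one, and $J_n^{1/2}(\tilde\theta_n-\theta_0)\to\mathcal N(0,I_k)$.
\item The global MLE satisfies both conclusions of Theorem~\ref{thm:scalar} if, in addition,
\begin{equation}\label{eq:sep2}
\inf_{\|\theta-\theta_0\|\ge n^{-1/4}}\frac{H_n(\theta)}{\min\{\sqrt n\,\|\theta-\theta_0\|^2,\ \log\log n\}}\to\infty .
\end{equation}
\end{enumerate}
\end{theorem}

Under condition (iii), inequality~\eqref{eq:hell} below gives $H_n(\theta)\ge cn\|\theta-\theta_0\|^2$ on a fixed ball around $\theta_0$. Theorem~\ref{thm:general} then yields the conclusions of~\cite[Theorem~1]{shah}, with strong consistency, for the MLE over that ball. It yields them over all of $\Theta$ under~\eqref{eq:sep}.

\subsection{Optimality of the Growth Rates}

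Call a tail scale \emph{exact} at $\eta$ if, for all large $t$, $P_\eta(X>t)>0$ and $\omega\big(1-\log P_\eta(X>t)\big)\le Ct$.

\begin{prop}\label{prop:sharp}
Let $M>0$. There are examples satisfying Assumption~\ref{ass} with the following properties.
\begin{enumerate}
\item For a certain family with $d=k=1$, we have $H_n(\theta)\ge c|\theta-\theta_0|^2\log\log n$ for all $\theta$ and all large $n$, and a strongly consistent estimator exists. Nevertheless, along a subsequence, with probability tending to one,
\[
|\hat\theta_n-\theta_0|\ge c\qquad\text{and}\qquad\Lambda_n(\hat\theta_n)\ge c\log\log n .
\]
\item Take any scalar family, $k=1$, $V_i=1$, and a tail scale that is exact at $\theta_0$. There are thresholds with $\lambda_n\ge M\omega_n^2$ for all large $n$ for which $J_n^{1/2}(\hat\theta_n-\theta_0)$ does not converge to $\mathcal N(0,1)$.
\item For Gaussian data with unknown mean and variance, there are thresholds in $\{0,1\}$ such that $\lambda_n/\sqrt n$ and the infimum in~\eqref{eq:sep2} eventually exceed $M$, while $J_n^{1/2}(\hat\theta_n-\theta_0)$ does not converge to $\mathcal N(0,I_2)$.
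\end{enumerate}
In parts 2 and 3, the failure also holds for every sequence of roots of the likelihood equation.
\end{prop}

The proof is in Appendix~\ref{app:sharp}. Optimality is meant in the worst case: a particular threshold sequence may need less information.

\section{Examples}\label{sec:examples}

\subsection{Example 1: Gaussian Distribution}

Let $X_i\sim\mathcal N(w_i^T\alpha,\sigma^2)$, where the vectors $w_i$ are known and bounded.

\smallskip\noindent\emph{$\bullet$ Case 1: Known variance.} The family is scalar, with exact tail scale $\omega(u)=\sqrt u$. The optimal condition is therefore
\[
\lambda_n/\log n\to\infty .
\]
The log-likelihood is concave. Once all its maximizers over a ball are interior, they are exactly its maximizers over $\R^k$, so the conclusions also hold for the unconstrained MLE.

For instance, take $w_i=\sigma=1$, true mean $0$ and $\tau_i=\sqrt{2\log i}$. Then $\Pr(B_i=-1)\asymp1/(i\sqrt{\log i})$ for $i\ge2$, and $J_n\asymp(\log n)^{3/2}$. The MLE is strongly consistent and asymptotically normal, although only about $\sqrt{\log n}$ of the first $n$ bits equal $-1$.

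\smallskip\noindent\emph{$\bullet$ Case 2: Unknown mean and variance.} Here $d=2$ and $\theta=(\alpha/\sigma^2,1/\sigma^2)$. We have $q_i(1;\theta)=\Phi(z_i^T\beta)$, where $\Phi$ is the standard normal distribution function, $z_i=(-w_i,\tau_i)$ and $\beta=(\alpha/\sigma,1/\sigma)$. The map $\theta\mapsto\beta$ is bi-Lipschitz on $\Theta$. For bounded thresholds it follows that
\[
\lambda_n\asymp\lambda_{\min}\Big(\sum_{i\le n}z_iz_i^T\Big),\qquad H_n(\theta)\ge c\lambda_n\|\theta-\theta_0\|^2,
\]
with constants depending on the bound. Thus $\lambda_n/\sqrt n\to\infty$ already implies~\eqref{eq:sep2}, and by Proposition~\ref{prop:sharp} it is the optimal condition for normality of $\hat\theta_n$.

\subsection{Example 2: Poisson Distribution}

Let $X_i\sim\mathrm{Poisson}(\exp(v_i^T\theta))$ with bounded $v_i$. Since $-\log P_\eta(X>t)\sim t\log t$ uniformly on $K$, the function $\omega(u)=u/\log(eu)$ is an exact tail scale. The optimal condition is
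\[
\lambda_n\Big(\frac{\log\log n}{\log n}\Big)^2\to\infty .
\]
Moreover, $P_\eta(X\le\tau)=\Pr(\log G>\eta)$, where $G$ is gamma distributed with shape $\lfloor\tau\rfloor+1$. The density of $\log G$ is log-concave, hence so are both of its tails. The result therefore extends to the unconstrained MLE, as in Case~1.

\section{Conclusion}

With arbitrary thresholds, the critical order of Hellinger separation for consistency of the 1-bit MLE is $\log\log n$. The critical order of Fisher information for asymptotic normality is $\sqrt n$ in general, and $\omega_n^2$ in a scalar family with exact tail scale $\omega$. Our proofs use deterministic thresholds and, for nonconcave likelihoods, a compact parameter set. Thresholds chosen by feedback are not covered.

\appendix

\section{Auxiliary Lemmas}

By rescaling $\theta$, we assume in Appendices A--D that $\|V_i\|\le1$. Put
\[
U_i=1-\log\min_bq_i(b;\theta_0).
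\]

\begin{lem}\label{lem:analytic}
Let $\nu(A)>0$, $\eta,\eta'\in K$ and $u_\eta=1-\log P_\eta(A)$. With constants independent of $A$:
\begin{enumerate}
\item[(a)] $P_{\eta'}(A)\le CP_\eta(A)^c$, and hence $u_\eta\asymp u_{\eta'}$;
\item[(b)] $\zeta\mapsto P_{\eta+\zeta}(A)/P_\eta(A)$ extends holomorphically to $\{\zeta\in\mathbb C^d:\|\zeta\|<c/u_\eta\}$, where it differs from $1$ by at most $1/2$;
\item[(c)] the derivatives of $\log P_\eta(A)$ of order $s\ge1$ are bounded by $C_su_\eta^s$.
\end{enumerate}
\end{lem}

\begin{proof}
For a small fixed $\epsilon>0$, the points $\eta'+\epsilon(\eta'-\eta)$ stay in a compact subset of the interior of $\{\phi<\infty\}$. Thus $\E_\eta(dP_{\eta'}/dP_\eta)^{1+\epsilon}\le C$, and H\"older's inequality gives (a).

Choose $r_0>0$ with $\sup_K\E_\eta e^{r_0\|T\|}\le C$. The ratio in (b) equals $\E_\eta[e^{\zeta^TT}\mid A]/\E_\eta e^{\zeta^TT}$. For $\|\zeta\|<r_0$, both expectations are holomorphic, and Jensen's inequality gives
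\[
\big|\E_\eta[e^{\zeta^TT}\mid A]-1\big|\le\E_\eta[e^{\|\zeta\|\|T\|}\mid A]-1\le\big(C/P_\eta(A)\big)^{\|\zeta\|/r_0}-1 .
\]
This is at most $1/5$ if $\|\zeta\|<c/u_\eta$, and the same bound holds for the denominator. This proves (b). Cauchy's estimates for the logarithm of the ratio give (c).
\end{proof}

\begin{lem}\label{lem:poly}
Let $f:\R^k\to\R^m$ be a polynomial map of degree at most $D\ge1$, and let $0<\epsilon\le R$. An $\epsilon$-separated subset of $f(\R^k)$ lying in a ball of radius $R$ has at most $C(DR/\epsilon)^{2k}$ points, where $C$ depends only on $k$.
\end{lem}

\begin{proof}
Center the ball at $0$, and suppose the set has $M\ge2$ points. Lift each point $y$ to $(y,R)\in\R^{m+1}$. Two lifted points and the origin form a triangle with base at least $\epsilon$, height at least $R$, and other sides at most $\sqrt2R$. The angle at the origin is therefore at least $\epsilon/(2R)$. A uniformly random hyperplane through the origin strictly separates the two points with probability at least $\epsilon/(2\pi R)$.

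By a union bound, some $t=k+\lceil4\pi(R/\epsilon)\log M\rceil$ hyperplanes avoid all the lifted points and separate every pair. We obtain $M$ distinct strict sign patterns of $t$ polynomials of degree at most $D$ in $k$ variables. Warren's theorem~\cite{warren} bounds the number of such patterns by $(4eDt/k)^k$ when $t\ge k$. Hence $M\le C(DR/\epsilon)^k(\log M)^k$, and $(\log M)^k\le C\sqrt M$ completes the proof.
\end{proof}

For a set $I$ of indices, let $\Lambda_n^I$ and $H_n^I$ denote the sums $\Lambda_n$ and $H_n$ restricted to $I\cap[1:n]$.

\begin{lem}\label{lem:chain}
Let $I$ be finite and $S\subset\Theta$. Suppose that $\log q_i(b;\cdot)$ is $L$-Lipschitz on $S$ for all $i\in I$ and $b$, with $L>0$, and define
\[
\rho(\theta,\theta')^2=H_I(\theta,\theta')+L^2\|\theta-\theta'\|^2,\qquad S_R=\{\theta\in S:H_I(\theta,\theta_0)\le R^2\}.
\]
Suppose that, for $0<\epsilon\le1\le R$, every $\epsilon$-separated subset of $(S_R,\rho)$ has at most $Q(R/\epsilon)^a$ points, where $Q,a\ge1$. Then, with probability at least $1-e^{-x}$, for all $n$ and all $\theta\in S$,
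\[
\Lambda_n^I(\theta)\le-\tfrac14H_n^I(\theta)+\tfrac32x+2\log Q+C_a\log\big(2+H_I(\theta,\theta_0)\big).
\]
\end{lem}

\begin{proof}
We omit the superscript $I$. Fix $R\ge1$ and $z\in S_R$, and put
\[
\mathcal U=\{\theta\in S_R:\rho(\theta,z)\le1/8\},\qquad W_n=\sup_{\theta\in\mathcal U}\big(\Lambda_n(\theta)-\Lambda_n(z)\big).
\]

\emph{1) Oscillation under the parameter $z$.} Let $Z_n(\theta)$ be $\Lambda_n(\theta)-\Lambda_n(z)$ minus its mean under $z$. That mean is nonpositive, so $W_n\le\sup_{\mathcal U}Z_n$.

For $\theta,\theta'\in\mathcal U$ at distance $\rho$, the variables $\xi_i=\log[q_i(B_i;\theta)/q_i(B_i;\theta')]$ satisfy $|\xi_i|\le\rho$. They also satisfy $\sum_{i\in I}\E_z\xi_i^2\le5\rho^2$. Indeed, writing $q,q'$ for the probabilities of $b$ under $\theta,\theta'$, we have $|\log(q/q')|\le2|\sqrt q-\sqrt{q'}|/\sqrt{\min(q,q')}$ and $q_i(b;z)\le e^{1/8}\min(q,q')$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and Doob's $L^2$ inequality now give
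\begin{equation}\label{eq:incr}
\E_z\max_n e^{t(Z_n(\theta)-Z_n(\theta'))}\le4e^{5/4}\le16\qquad\text{for }0\le t\le1/(2\rho).
\end{equation}

Let $\Gamma_0=\{z\}$. For $s\ge1$, let $\Gamma_s$ be a maximal $2^{-s-3}$-separated subset of $\mathcal U$, and link each of its points to a point of $\Gamma_{s-1}$ within distance $2^{-s-2}$. Let $M_s$ be the largest increment of $Z_n$ over these links and over $n\ge0$. By continuity, $\max_nW_n\le\sum_sM_s$. H\"older's inequality and~\eqref{eq:incr} yield
\[
\E_z e^{2\max_nW_n}\le\prod_{s\ge1}\big(\E_ze^{2^{s+1}M_s}\big)^{2^{-s}}\le\prod_{s\ge1}\big(16Q(2^{s+3}R)^a\big)^{2^{-s}}=16Q(32R)^a=:Q'.
\]

\emph{2) Return to $\theta_0$.} Under $\theta_0$, each of the following holds for all $n$ with probability at least $1-e^{-y}$:
\[
\Lambda_n(z)\le-H_n(z)+2y,\qquad\Lambda_n(z)+2W_n\le y+\log Q'.
\]
The first holds because $\exp\{(\Lambda_n(z)+H_n(z))/2\}$ is a nonnegative supermartingale starting at $1$. For the second, let $\sigma$ be the first time it fails, and apply Markov's inequality to
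\[
\E_{\theta_0}\big[e^{\Lambda_\sigma(z)+2W_\sigma};\sigma<\infty\big]=\E_z\big[e^{2W_\sigma};\sigma<\infty\big]\le Q'.
\]
Averaging the two inequalities and using $H_n(\theta)\le2H_n(z)+1$ gives
\[
\Lambda_n(\theta)\le-\tfrac14H_n(\theta)+\tfrac32y+\tfrac12\log Q'+1\qquad\text{for all }\theta\in\mathcal U\text{ and all }n.
\]

\emph{3) Union bound.} For $R=2^j$, $j\ge0$, let $z$ range over a maximal $1/8$-separated subset of $S_R$, and take $y=x+\log(Q(8R)^a)+(j+2)\log2$. The failure probabilities sum to at most $e^{-x}$. For a given $\theta$, use the least $j$ with $\theta\in S_{2^j}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:loglog}}\label{app:loglog}

Fix $N\ge4$ and $y\ge0$. We first treat the times $n\le N$.

\smallskip\emph{1) Nearly constant bits.} Let $\mathcal A=\{i\le N:U_i\le C_1\log N\}$. By Lemma~\ref{lem:analytic}(a), we can choose $C_1$ so that, for $i\in[1:N]\setminus\mathcal A$, one outcome has probability at most $1/N$ throughout $\Theta$. These indices contribute at most $2$ to $H_n$.

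For such $i$, put $\bar q_i(b)=\sup_\Theta q_i(b;\cdot)$. The ratios $\bar q_i(B_i)/q_i(B_i;\theta_0)$ are independent, are at least $1$, and have mean at most $1+1/N$. Apply Markov's inequality to their product. With probability at least $1-e^{-y}$, these indices contribute at most $y+1$ to $\Lambda_n(\theta)$, for all $n\le N$ and all $\theta$.

\smallskip\emph{2) Polynomial approximation.} For $i\in\mathcal A$, Lemma~\ref{lem:analytic} shows that $\log q_i(b;\cdot)$ is $L$-Lipschitz with $L=C\log N$. Let $r=c/\log N$ with $c$ small. A grid of side $r/2$ divides $\Theta$ into at most $C(\log N)^k$ cells. Fix a cell $S$ and a point $z\in S$. By Lemma~\ref{lem:analytic}(b), the functions
\[
F_{i,b}(w)=\sqrt{q_i(b;z+rw)}-\sqrt{q_i(b;\theta_0)},\qquad i\in\mathcal A,
\]
are holomorphic and bounded by $3$ near the closed unit polydisc of $\mathbb C^k$. The Taylor coefficients of each are real, and by Parseval's identity their squares sum to at most $9$.

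Points of $S$ correspond to $\|w\|_\infty\le1/2$. There, truncation at degree $D$ changes $F_{i,b}$ by at most $C(2/3)^D$. Thus, for $0<\epsilon\le1$, a degree $D\le C\log(N/\epsilon)$ approximates the whole vector $(F_{i,b})_{i,b}$ within $\epsilon/4$ in Euclidean norm.

For any $I\subset\mathcal A$, the metric $\rho$ of Lemma~\ref{lem:chain} is the Euclidean distance between the vectors $\big((F_{i,b}(w))_{i\in I,b},\,Lrw\big)$. After truncation, an $\epsilon$-separated subset of $S_R$ becomes an $\epsilon/2$-separated subset of a polynomial image, inside a ball of radius $CR$. By Lemma~\ref{lem:poly}, its size is at most $C(R\log(N/\epsilon)/\epsilon)^{2k}$. Lemma~\ref{lem:chain} therefore applies with
\[
Q=C(\log N)^{2k},\qquad a=4k .
\]

\smallskip\emph{3) Grouping the times.} Take $\epsilon=1$, and write the truncation of $F_{i,b}$ as $f_{i,b}^T\psi(w)$, where $\psi$ lists the monomials of degree at most $D$. The vector $\psi$ has at most $C(\log N)^k$ entries, and $1\le\|\psi\|^2\le(4/3)^k$ on $S$. Define
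\[
A_n=\mathrm{Id}+\sum_{i\in\mathcal A,\,i\le n}\ \sum_bf_{i,b}f_{i,b}^T .
\]
Then $\psi^TA_n\psi\asymp1+H_n^{\mathcal A}(\theta)$ on $S$. The eigenvalues of $A_n$ lie in $[1,1+18N]$, so $0\le\log\det A_n\le C(\log N)^{k+1}$.

Group the times $n\le N$ by the value of $\lfloor\log\det A_n\rfloor$. If $m$ is the last time in the group of $n$, the eigenvalues of $A_n^{-1}A_m$ are at least $1$ and have product at most $e$. Hence $A_m\preceq eA_n$, and
\begin{equation}\label{eq:epoch}
H_m^{\mathcal A}(\theta)\le C\big(1+H_n^{\mathcal A}(\theta)\big)\qquad\text{for }\theta\in S .
\end{equation}

\smallskip\emph{4) Conclusion.} There are at most $C(\log N)^{2k+1}$ pairs consisting of a cell and one of its groups. Apply Lemma~\ref{lem:chain} to each pair, with $I=\mathcal A\cap[1:m]$ and with $y+(2k+1)\log\log N+C$ in place of $x$. By~\eqref{eq:epoch}, the last term in that lemma is at most $H_n^{\mathcal A}(\theta)/20+C$. Together with step 1, this shows that with probability at least $1-2e^{-y}$,
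\[
\Lambda_n(\theta)\le-\tfrac15H_n(\theta)+\tfrac52y+\big(7k+\tfrac32\big)\log\log N+C\qquad\text{for all }n\le N,\ \theta\in\Theta .
\]
Use this for $N=2^{2^j}$, $j\ge1$, with $y=x+(j+1)\log2$. The failure probabilities sum to $e^{-x}$, and every $n\ge3$ satisfies $n\le N\le n^2$ for one such $N$. Since $7k+4\le11k$, we obtain~\eqref{eq:main}.

Almost surely,~\eqref{eq:main} holds for some finite $x$. The remaining claims follow from $\Lambda_n(\hat\theta_n)\ge0$. \qed

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

Write $V_i=v_i^T$, $\eta_i=v_i^T\theta_0$ and $Y_i=1\{B_i=-1\}$. Define the following functions of $\eta$:
\[
p_i=P_\eta(X>\tau_i),\qquad g_i=\log\frac{p_i}{1-p_i},\qquad\Delta_i=g_i',\qquad\kappa_i=p_i(1-p_i)\Delta_i^2 .
\]
Then $\Delta_i=\E_\eta[X\mid X>\tau_i]-\E_\eta[X\mid X\le\tau_i]$ and $J_n=\sum_{i\le n}\kappa_i(\eta_i)v_iv_i^T$.

\begin{lem}\label{lem:odds}
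On $K$ we have $c\le\Delta_i\le C\omega(U_i)$, and $|g_i^{(s)}|\le C_s\,\omega(U_i)^{s-1}\Delta_i$ for $s\ge2$.
\end{lem}

\begin{proof}
Let $\mu=\E_\eta X$. If $\tau_i\le\mu$, then $\Delta_i\ge\mu-\E_\eta[X\mid X\le\mu]$. Otherwise $\Delta_i\ge\E_\eta[X\mid X>\mu]-\mu$. In both cases $\Delta_i\ge\frac12\E_\eta|X-\mu|\ge c$.

By Lemma~\ref{lem:analytic}(a), both outcomes have probability greater than $e^{-u}$ on $K$, where $u=CU_i$. One of them implies $|X|\ge|\tau_i|$, so~\eqref{eq:tail} gives $|\tau_i|\le C\omega(u)$. Let $G=|X-\tau_i|$. Since $\omega(tu)\le t\omega(u)$ for $t\ge1$, conditioning on either outcome $b$ gives
\[
P_\eta\big(G>Ct\omega(u)\mid b\big)\le e^{-(t-1)u}\qquad\text{for }t\ge1 .
\]
Thus $\E_\eta[G\mid b]\le C\omega(u)$. Splitting at $t=2$ and using $\omega(u)e^{-u}\le C$, we also get
\[
\E_\eta[G^s\mid b]\le C_s\,\omega(u)^{s-1}\big(\E_\eta[G\mid b]+1\big).
\]
Now $\Delta_i=\sum_b\E_\eta[G\mid b]\ge c$. The derivative $g_i^{(s)}$ is the difference of the two conditional cumulants of $X$ of order $s$. For $s\ge2$ these are translation invariant, so they are bounded by $C_s\E_\eta[G^s\mid b]$. Finally, $\omega(u)\le C\omega(U_i)$.
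\end{proof}

\emph{1) Nearly constant bits.} Let $\mathcal A=\{i:U_i\le C_2(1+\log i)\}$. Choose $C_2$ so that, for $i\notin\mathcal A$, one outcome has probability at most $(i+1)^{-4}$ throughout $\Theta$. Almost surely, only finitely many of these rare outcomes occur. By Lemma~\ref{lem:analytic}(c), the log-probability of the other outcome has gradient $O(i^{-2})$ on $\Theta$, and $\kappa_i(\eta_i)=O(i^{-2})$.

Hence there is a finite random variable $\Xi$ such that, for all $n$ and all $h\in\Theta-\theta_0$,
\begin{equation}\label{eq:dead}
|\Lambda_n(\theta_0+h)-\Lambda_n^{\mathcal A}(\theta_0+h)|\le\Xi\|h\|,\qquad\|J_n-J_n^{\mathcal A}\|\le C,
\end{equation}
where $J_n^{\mathcal A}$ is the FIM of the bits in $\mathcal A\cap[1:n]$. All sums below run over these bits.

By Lemma~\ref{lem:odds}, the logarithms of $p_i$, $1-p_i$, $\Delta_i$ and $\kappa_i$ are $C\omega_i$-Lipschitz on $K$ for $i\in\mathcal A$. The squared Hellinger distance of one bit is comparable to the squared increment of $\arcsin\sqrt{p_i}$, whose derivative is $\sqrt{\kappa_i}/2>0$. Therefore
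\begin{equation}\label{eq:arc}
H_{\{i\}}(\theta,\theta')\asymp\Big(\int_{v_i^T\theta}^{v_i^T\theta'}\sqrt{\kappa_i(\eta)}\,d\eta\Big)^2 .
\end{equation}

\smallskip\emph{2) Separation and strong consistency.} Let $h=ru$ with $\|u\|=1$ and $r\ge2/\omega_n$. Let $m(t)$ be the number of positive integers $i$ with $\omega_i<1/t$, and put $\mu(t)=t^2\lambda_{\min}(J^{\mathcal A}_{m(t)})$. Since $\omega_{i+1}\le2\omega_i$, the hypothesis and~\eqref{eq:dead} imply that $\mu(t)\to\infty$ as $t\to0$. Also, $m(t)<n$ for $t\ge1/\omega_n$. By~\eqref{eq:arc} and $|v_i^Tu|\le1$,
\begin{align*}
H_n^{\mathcal A}(\theta_0+h)&\ge c\sum_i\kappa_i(\eta_i)(v_i^Tu)^2\min(r,1/\omega_i)^2\\
&=c\int_0^r2t\sum_{i:\,\omega_i<1/t}\kappa_i(\eta_i)(v_i^Tu)^2\,dt\ \ge\ c\int_{1/\omega_n}^{\sqrt{r/\omega_n}}\mu(t)\,\frac{dt}t .
\end{align*}
The last upper limit tends to $0$ uniformly, because $\Theta$ is bounded. Thus
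\begin{equation}\label{eq:logsep}
\inf_{\|h\|\ge2/\omega_n}\frac{H_n^{\mathcal A}(\theta_0+h)}{\log(\omega_n\|h\|)}\to\infty .
\end{equation}
Since $\log\omega_n\ge c\log\log n$ for large $n$, condition~\eqref{eq:sep} follows. Theorem~\ref{thm:loglog} gives strong consistency.

\smallskip\emph{3) Localization.} Divide $\Theta$ by a grid of side $1/\omega_n$ with origin $\theta_0$, and index the cells by $j\in\mathbb Z^k$. Take $I=\mathcal A\cap[1:n]$ and $L=C\omega_n$ in Lemma~\ref{lem:chain}. On a cell containing $z$, relation~\eqref{eq:arc} shows that $\rho$ is comparable to the norm defined by the matrix
\[
\sum_i\kappa_i(v_i^Tz)v_iv_i^T+\omega_n^2I_k .
\]
The set $S_R$ has $\rho$-diameter at most $2R+C$. A volume comparison therefore verifies the packing hypothesis with $Q=C$ and $a=k$.

Apply the lemma to cell $j$ with $x+(k+1)\log(2+\|j\|)$ in place of $x$. The failure probabilities sum to at most $Ce^{-x}$. With~\eqref{eq:dead}, this gives, uniformly in $h$,
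\[
\Lambda_n(\theta_0+h)\le-\tfrac15H_n^{\mathcal A}(\theta_0+h)+C\log(2+\omega_n\|h\|)+O_P(1).
\]
By~\eqref{eq:logsep}, $\|\hat\theta_n-\theta_0\|\le2/\omega_n$ with probability tending to one.

\smallskip\emph{4) Local expansion.} For $\|h\|\le2/\omega_n$, write $\Lambda_n^{\mathcal A}(\theta_0+h)=Z(h)-\KL(h)$, where $\KL$ is the Kullback--Leibler divergence and
\[
Z(h)=\sum_i\big(Y_i-p_i(\eta_i)\big)\big(g_i(\eta_i+v_i^Th)-g_i(\eta_i)\big).
\]
As a function of $t=v_i^Th$, the divergence of bit $i$ has derivative
\[
\big(p_i(\eta_i+t)-p_i(\eta_i)\big)\Delta_i(\eta_i+t)=\kappa_i(\eta_i)\,t\,e^{O(\omega_n|t|)} .
\]
Using~\eqref{eq:dead}, we obtain
\begin{equation}\label{eq:kl}
\KL(h)=\big(\tfrac12+o(1)\big)e^{O(\omega_n\|h\|)}\|h\|_{J_n}^2 .
\end{equation}

The vector $\xi_n=J_n^{-1/2}\nabla Z(0)$ has covariance tending to $I_k$. Its summands are independent, centered and bounded by $C\omega_n/\sqrt{\lambda_n}\to0$. Hence $\xi_n\to\mathcal N(0,I_k)$.

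For the remainder we use Sobolev's inequality on a fixed convex body in $\R^k$:
\begin{equation}\label{eq:sob}
\sup|f|^2\le C\sum_{|\alpha|\le k}\int|\partial^\alpha f|^2 .
\end{equation}
Apply it to the entries of $\omega_n^{-1}J_n^{-1/2}(\nabla^2Z)(y/\omega_n)$ on $\|y\|\le2$. By Lemma~\ref{lem:odds}, each $y$-derivative of order at most $k$ has second moment at most $C\sum_i\kappa_i(\eta_i)\|J_n^{-1/2}v_i\|^2\le Ck$. The supremum of these entries is thus $O_P(1)$. Uniformly on $\|h\|\le2/\omega_n$, it follows that
\begin{equation}\label{eq:rem}
|Z(h)-\xi_n^TJ_n^{1/2}h|\le O_P(1)\,\omega_n\|h\|\,\|h\|_{J_n}=o_P(1)\|h\|_{J_n}^2 .
\end{equation}

\smallskip\emph{5) Normality.} Let $y_n=J_n^{1/2}(\hat\theta_n-\theta_0)$. Step 3 and~\eqref{eq:dead}, \eqref{eq:kl}, \eqref{eq:rem} give, with probability tending to one,
\[
0\le\Lambda_n(\hat\theta_n)\le O_P(1)\|y_n\|-(c-o_P(1))\|y_n\|^2 .
\]
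Hence $y_n=O_P(1)$. The same estimates show that, for each $M$,
\begin{equation}\label{eq:lan}
\sup_{\|y\|\le M}\big|\Lambda_n(\theta_0+J_n^{-1/2}y)-\xi_n^Ty+\tfrac12\|y\|^2\big|=o_P(1).
\end{equation}
Comparing the likelihood at $y=y_n$ and at $y=\xi_n$ gives $\|y_n-\xi_n\|^2=o_P(1)$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

The function $q^{1/2}(1-\log q)^s$ is bounded on $(0,1]$. By Lemma~\ref{lem:analytic}, each derivative of $\log q_i(B_i;\theta)$ therefore has moments of every order under $\theta_0$, bounded uniformly in $i$ and $\theta$. For the same reason, $\sqrt{q_i(b;\theta)}$ has uniformly bounded second derivatives. Taylor's formula for the vector of these square roots gives
\begin{equation}\label{eq:hell}
\Big|\sqrt{H_n(\theta_0+h)}-\tfrac12\|h\|_{J_n}\Big|\le C\sqrt n\,\|h\|^2 .
\end{equation}

\emph{1) Expansion.} Let $\xi_n=J_n^{-1/2}\nabla\Lambda_n(\theta_0)$. The fourth moments of its summands add up to at most $Cn/\lambda_n^2\to0$, so $\xi_n\to\mathcal N(0,I_k)$ by Lyapunov's theorem. By~\eqref{eq:sob}, $\sup_\Theta\|\nabla^2\Lambda_n-\E\nabla^2\Lambda_n\|=O_P(\sqrt n)$. With $\KL(h)=-\E\Lambda_n(\theta_0+h)$, we obtain uniformly on $\Theta$
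\begin{equation}\label{eq:exp}
\Lambda_n(\theta_0+h)=\xi_n^TJ_n^{1/2}h-\KL(h)+O_P(1)\sqrt n\,\|h\|^2 .
\end{equation}

Put $l_i(t)=\log q_i(B_i;\theta_0+th)$. Differentiating $\sum_bq_i=1$ shows that, at $t=0$,
\[
\E l_i'=0,\qquad-\E l_i''=\E (l_i')^2,\qquad-\E l_i'''=\E\big[l_i'\big(3l_i''+(l_i')^2\big)\big].
\]
A fourth-order Taylor formula, with the Cauchy--Schwarz inequality applied to the third-order term, gives
\[
\big|\KL(h)-\tfrac12\|h\|_{J_n}^2\big|\le C\|h\|_{J_n}\sqrt n\,\|h\|^2+Cn\|h\|^4 .
\]
Since $\sqrt n\|h\|^2\le(\sqrt n/\lambda_n)\|h\|_{J_n}^2$, expansion~\eqref{eq:lan} follows.

\smallskip\emph{2) Localization.} Let $\theta_0+h$ be the maximizer in either part, and put $H=H_n(\theta_0+h)$. We claim that, almost surely for large $n$,
\begin{equation}\label{eq:small}
\sqrt n\,\|h\|^2\le\epsilon_nH
\end{equation}
for a deterministic sequence $\epsilon_n\to0$. If $\|h\|\le n^{-1/4}$, then~\eqref{eq:hell} gives $\sqrt H\ge(\sqrt{\lambda_n}/2-Cn^{1/4})\|h\|$, which suffices. Otherwise we are in part 2, and Theorem~\ref{thm:loglog} gives $H\le56k\log\log n$ eventually. The minimum in~\eqref{eq:sep2} must then be its first entry, and~\eqref{eq:small} follows.

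Now $\KL(h)\ge H$, and~\eqref{eq:hell} gives $\|h\|_{J_n}\le2\sqrt H+C\epsilon_nH$. By~\eqref{eq:exp},
\[
0\le O_P(1)\sqrt H-(1-o_P(1))H .
\]
Thus $H=O_P(1)$ and $\|h\|_{J_n}=O_P(1)$.

\smallskip\emph{3) Conclusion.} Every ellipsoid $\|h\|_{J_n}\le M$ eventually lies in the open ball of radius $n^{-1/4}$. The maximizer is therefore interior with probability tending to one, and the comparison following~\eqref{eq:lan} proves normality in both parts. Finally,~\eqref{eq:sep2} implies~\eqref{eq:sep}, which gives strong consistency in part 2. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\subsection{The rate $\log\log n$}

\emph{1) A family with polynomial bit probabilities.} Let $T$ be $1$-periodic on $[2,\infty)$, taking each value $t=0,1,2,\dots$ on a subinterval of each period. Let $f_j(z)=\sum_sc_{j,s}z^s$, $j\ge1$, be polynomials with $\sum_s|c_{j,s}|\le1/2$, and put $\gamma_j(t)=\sum_{s\le t}c_{j,s}$. For $\iota\in\{0,1\}$, let $\nu$ spread the mass $2^{-j-1}(1+(-1)^\iota\gamma_j(t))$ uniformly over
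\[
\{x\in[2j+\iota,2j+\iota+1):T_x=t\}.
\]
Each value of $T$ has total mass $1$. With $V_i=1$ and $z=e^\theta<1$, we get $P_\theta(T\ge s)=z^s$, and hence $\E_\theta\gamma_j(T)=f_j(z)$. Consequently,
\begin{equation}\label{eq:polybit}
P_\theta(X\le2j+1)=1-2^{-j-1}\big(3-f_j(z)\big).
\end{equation}
This depends only on $f_j$, so the polynomials can be chosen successively. Let $\Theta$ correspond to $z\in[1/8,3/4]$ and $\theta_0$ to $z=1/4$.

\smallskip\emph{2) The thresholds.} Take $f_1(z)=(z-1/4)/4$, and use threshold $3$ at exactly $\lfloor\frac14\log\log n\rfloor$ of the first $n$ times, for $n\ge3$. These bits give the stated lower bound on $H_n$, and their empirical frequency gives a strongly consistent estimator. Each changes $\Lambda_n$ by at most $1/8$.

Fill the other times in stages. At the start of a stage, choose $m$ larger than the current time and than all indices $j$ used so far. Take it so large that the earlier stages contribute at most $\sqrt{\log m}$ in absolute value to $\Lambda_n$, for all outcomes and all $\theta$. For $l\in[1:m]$, put $z_l=\frac12+\frac l{4m}$, select a new index $j=j(l)\le2m$, and set
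\[
f_j(z)=2^{-2m^2}\big(z-\tfrac14\big)^{m^2}\prod_{l'\ne l}(z-z_{l'}).
\]
The absolute values of its coefficients sum to at most $2^{m-m^2}\le1/2$. Moreover,
\begin{equation}\label{eq:bump}
e^{-Cm^2}\le|f_j(z_l)|\le2^{-2m^2},\qquad\sup_{|z-1/4|\le1/8}\frac{|f_j(z)|}{|f_j(z_l)|}\le2^{-m^2}(4m)^m .
\end{equation}
Let $q$ and $q+\delta$ be the values of~\eqref{eq:polybit} at $1/4$ and at $z_l$. Group $l$ of the stage consists of $\lceil q(1-q)\delta^{-2}\log m\rceil$ bits with threshold $2j+1$.

The stage ends at a time $n\le e^{Cm^2}$, so $\log\log n\le3\log m$ for large $m$. At that time, the bits with threshold $3$ contribute at most $\frac3{32}\log m$ in absolute value to $\Lambda_n$.

\smallskip\emph{3) A distant point has high likelihood.} Let $G_l$ be the log-likelihood ratio of group $l$ at $z_l$. We have $\delta/\min(q,1-q)\to0$ uniformly in $l$. Under $z_l$, the variable $G_l$ therefore has mean $(\frac12+o(1))\log m$ and variance $(1+o(1))\log m$. By Chebyshev's inequality, it lies between $\frac14\log m$ and $\frac34\log m$ with probability at least $1/2$. A change of measure gives
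\[
\Pr\nolimits_{\theta_0}\big(G_l>\tfrac14\log m\big)\ge\tfrac12m^{-3/4}.
\]
The $m$ groups are independent, so this event occurs for some $l$ with probability tending to one. The other groups of the stage contribute exactly zero at $z_l$. On that event, for large $m$,
\[
\sup_\Theta\Lambda_n\ge\tfrac5{32}\log m-\sqrt{\log m}>\tfrac18\log m\ge\tfrac1{24}\log\log n .
\]

\smallskip\emph{4) Nearby points do not.} The log-likelihood of a group is concave in its success probability, so it lies below its tangent at $q$. By~\eqref{eq:bump} and the variance of the binomial score, the supremum of the group's contribution over $|z-1/4|\le1/8$ has expectation at most $C2^{-m^2}(4m)^m\sqrt{\log m}$. The sum over the $m$ groups tends to zero. With probability tending to one,
\[
\sup_{|z-1/4|\le1/8}\Lambda_n\le\tfrac3{32}\log m+\sqrt{\log m}+1<\tfrac18\log m .
\]
Together with step 3, this proves part 1 along the ends of the stages.

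\subsection{The rate $\omega_n^2$}

Fix $M'\ge1$. For each $l\ge l_0$, with $l_0$ large, let $p_l(\eta)=P_\eta(X>2^l)$, and use a block of $R_l=\lceil M'/p_l(\theta_0)\rceil$ bits with threshold $2^l$. Let $N_l$ count the exceedances in block $l$, and let $n_j$ be the end of block $j$.

Lemma~\ref{lem:odds} and exactness bound the derivative $\Delta_l$ of the log-odds by $C2^l$. Also $\Delta_l(\eta)\ge2^l-\E_\eta X$, so $\Delta_l\asymp2^l$ on $K$. Hence $J_{n_j}\ge cM'4^j$.

Since $n_j\le2jM'/p_j(\theta_0)$ and $-\log p_j(\theta_0)\ge c2^j$, we have $\log n_j\le-2\log p_j(\theta_0)$ for large $j$. Exactness then gives $\omega_{n_j}\le C2^j$. By monotonicity, $\lambda_n\ge cM'\omega_n^2$ for all large $n$, with $c$ independent of $M'$. Choose $M'\ge M/c$.

The score at time $n_j$ is
\[
\Lambda_{n_j}'(\eta)=\sum_{l\le j}\Delta_l(\eta)\big(N_l-R_lp_l(\eta)\big).
\]
Fix integers $s,s_0\ge1$, let $j$ be large, and put $t=j-s$. Consider the event that
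\[
N_l=0\quad\text{for }t-s_0<l\le j,\qquad\sum_{l\le t-s_0}2^lN_l\le8M'2^{t-s_0}.
\]
As $\E N_l\le2M'$, independence and Markov's inequality show that it has probability at least $\frac12e^{-4M'(s+s_0)}$.

For $|\eta-\theta_0|\le2^{-t}$ we have $p_t(\eta)\ge cp_t(\theta_0)$. On the event, the score throughout this interval is at most $CM'2^{t-s_0}-cM'2^t$, which is negative once $s_0$ is a large constant. The interval then contains no root and no maximizer. Therefore
\[
\liminf_{j\to\infty}\Pr\big(J_{n_j}^{1/2}|\hat\theta_{n_j}-\theta_0|\ge c2^s\big)\ge\tfrac12e^{-4M'(s+s_0)}\qquad\text{for every }s,
\]
and the same holds for any sequence of roots. For large $s$, this is incompatible with a normal limit.

\subsection{The rate $\sqrt n$}

In Case 2 of the Gaussian example, take $w_i=1$, $\theta_0=(0,1)$, and a small ball $\Theta$. For all large $n$, let $\lfloor M'\sqrt n\rfloor$ of the first $n$ thresholds equal $0$, and let the rest equal $1$. Use the smooth coordinates
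\[
a=\frac{\theta_2-\theta_1}{\sqrt{\theta_2}}-1,\qquad b=\frac{\theta_1}{\sqrt{\theta_2}},
\]
which vanish at $\theta_0$. The probability of $B_i=1$ is $\Phi(1+a)$ at threshold $1$ and $\Phi(-b)$ at threshold $0$. For large $n$, this gives $\lambda_n\ge cM'\sqrt n$ and $H_n(\theta)\ge cM'\sqrt n\,\|\theta-\theta_0\|^2$. Choose $M'\ge M/c$.

With probability tending to one, the unique root of the likelihood equation is the MLE, which matches the two empirical frequencies. By the delta method, $(\sqrt n\,\hat a,\,n^{1/4}\hat b)$ converges to a pair $(Z_1,Z_2)$ of independent, centered, nondegenerate normal variables.

Let $u=\nabla a(\theta_0)=(-1,1/2)^T$. From $\theta_1=b(1+a+b)$ and $\theta_2=(1+a+b)^2$ we get
\[
\sqrt n\,u^T(\hat\theta_n-\theta_0)=\sqrt n\,\big(\hat a+\tfrac12\hat a^2-\tfrac12\hat b^2\big)\to Z_1-\tfrac12Z_2^2 .
\]
The FIM is diagonal in $(a,b)$, so $n\,u^TJ_n^{-1}u\to\mathsf{Var}(Z_1)$. A standard normal limit for $J_n^{1/2}(\hat\theta_n-\theta_0)$ would force the limit above to be a centered normal variable. Its mean is negative, which proves part 3. \qed

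\end{document}
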